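\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\bh}{\hat\beta}
\newcommand{\bp}{\tilde\beta_0}
\newcommand{\bb}{\breve\beta}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\AMSE}{\mathrm{AMSE}}
\newcommand{\G}{\mathcal G_n}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\allowdisplaybreaks

\begin{document}
\title{Reversal and the Actual Mean Squared Error of Two-Step Optimal Subsampling for Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal subsampling is designed around an asymptotic mean squared error (MSE) of order $1/r$, where $r$ is the subsample size. We determine when this is the actual MSE of the two-step algorithm of Wang, Zhu and Ma (2018), run with a uniform pilot, their mVc probabilities and unconstrained likelihood maximization. We assume a correct logistic model without intercept in fixed dimension $d\ge2$, and a continuous covariate density that is positive at the origin and has a Gaussian envelope. The full data size is at most polynomial in $r$, and the pilot size satisfies $d+1\le r_0\le r^{1/4}$. We first show that a pilot estimate whose norm is much larger than $\log r$, and at most $r^{1/3}$, makes the final estimate point in the opposite direction. For every fixed $r_0$, such pilots force the MSE to be at least of order $1/\log r$. This order is exact when $r_0$ is a large enough constant. For a growing pilot with $r_0/\log r\to\nu$, the MSE is $r^{-\min(1,\nu I)+o_P(1)}$, where $I=-\log(1-\text{Bayes error})$. Its ratio to the asymptotic MSE tends to one if $\nu I>1$ and to infinity if $\nu I<1$. Confining the pilot estimate to a fixed ball removes the effect.
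\end{abstract}

\section{Introduction}

When a data set is too large for repeated likelihood calculations, one can fit the model to a well-chosen subsample. The best sampling probabilities depend on the unknown parameter, so they are computed from a small pilot sample. Two common situations raise the question of how small the pilot may be.

\begin{example}
\emph{A pilot of fixed size.} Most experiments of Wang, Zhu and Ma (2018) use 200 pilot observations while the second step size $r$ increases. Their theory gives an error of order $r^{-1/2}$ in probability even if the pilot does not grow. Performance, however, is measured by averaging squared errors, and a bound in probability does not control such an average.
\end{example}

\begin{example}
\emph{Imbalanced responses.} If nearly all responses are easy to predict, a small uniform sample is often separable or almost separable. A separable pilot is noticed, because its likelihood has no maximizer. An almost separable pilot returns a finite but very large estimate, which is then passed to the second step.
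\end{example}

We work with independent observations $\mathcal F_n=\{(x_i,y_i)\}_{i=1}^n$ from the model
\begin{equation}\label{model}
P(y=1\mid x)=p(x,\beta_*)=\frac1{1+\exp(-x^T\beta_*)},\qquad x\in\R^d .
\end{equation}
Let $\bh$ be the full data maximum likelihood estimator (MLE), and let $\bb$ be the two-step subsample estimator. Wang, Zhu and Ma (2018) proved that $\bb-\bh$ is asymptotically normal. The trace of the limiting covariance is the asymptotic MSE (AMSE). In discussing their general algorithm, they noted that an AMSE need not approximate the actual error, which for $\bb$ is
\[
\MSE=E\big(\|\bb-\bh\|^2\mid\mathcal F_n\big).
\]
They set a nonexistent subsample MLE equal to zero and left the connection subject to a uniform integrability condition. We ask how far their limit theory can be strengthened to a statement about the MSE.

Wang (2019) and Wang and Kim (2022) obtained estimators with smaller limiting covariances and allowed inconsistent pilots. These are again results on convergence in distribution. The closest work we know is Wang and Xi (2026), who expand the risk of two-step Poisson sampling to second order. Their conditions include sampling scores bounded away from zero and a pilot size that grows faster than the logarithm of the budget. The regime studied here lies outside these conditions. Existence and high probability accuracy of the logistic MLE are treated by Silvapulle (1981), Cand\`es and Sur (2020) and Chardon, Lerasle and Mourtada (2024).

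Two earlier ideas underlie our mechanism. Fithian and Hastie (2014) showed that sampling by absolute pilot residuals subtracts the pilot from the log-odds. Chatterjee and Diaconis (2018) showed that importance weighting fails when the logarithm of the sample size is below the typical log-weight.

We make two contributions, both under Assumptions \ref{a1} and \ref{a2} below and with unconstrained maximization.
\begin{enumerate}
\item \emph{A reversal law.} If the pilot estimate $\bp$ satisfies $\log r\ll\|\bp\|\le r^{1/3}$, then $\bb$ is asymptotically a negative multiple of $\bp/\log(r/\|\bp\|)$. We identify the multiple. When the pilot has exactly the right direction, it is a universal constant close to $-1.505$.
\item \emph{Matching bounds for the MSE.} A fixed pilot size gives an MSE of order at least $1/\log r$, and exactly this order if the size is a large enough constant. For a growing pilot we find the exact exponent of the MSE. The AMSE becomes correct at the pilot size $\log r/\{-\log(1-\text{Bayes error})\}$, and the constant in this threshold is sharp.
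\end{enumerate}

Section 2 studies the second step for a given pilot. Section 3 averages over the pilot. Section 4 evaluates the threshold in two examples, and Section 5 lists what remains open. All proofs are in the Supplementary Material.

\section{Two-Step Algorithm and its Behavior Given the Pilot}

Put $z_i=(2y_i-1)x_i$, $\ell(m)=\log(1+e^{-m})$ and $s(m)=1/(1+e^m)$. Observation $i$ has negative log-likelihood $\ell(z_i^Tb)$ and absolute residual $|y_i-p(x_i,b)|=s(z_i^Tb)$. Let $P_n$ denote the average over $z_1,\dots,z_n$. The following is Algorithm 2 of Wang, Zhu and Ma (2018) with a uniform pilot and the mVc probabilities, for which their two-step theory is stated.

\begin{algo}\label{alg}\
\begin{itemize}
\item \textbf{Step 1.} Draw $r_0$ observations uniformly with replacement. Let $\bp$ minimize $L_1(b)=\sum_1\ell(z^Tb)$, where $\sum_1$ runs over these draws. Set $b_0=\bp$.
\item \textbf{Step 2.} Put
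\[
\Phi=P_n\big[s(z^Tb_0)\|z\|\big],\qquad w(z)=\frac{\Phi}{s(z^Tb_0)\|z\|}.
\]
Draw $r$ observations with replacement, with probabilities $\pi_i=1/\{nw(z_i)\}$. Let $\bb$ minimize $L=L_1+L_2$, where $L_2(b)=\sum_2w(z)\ell(z^Tb)$ runs over the new draws.
\end{itemize}
Both minimizations are over $\R^d$. An estimate that does not exist is set to $0$.
\end{algo}

\begin{assumption}\label{a1}
The data are i.i.d.\ from \eqref{model}, with $d\ge2$ and $\beta_*$ fixed. The covariate has a continuous density $f$ with $f(0)>0$ and $f(x)\le Ce^{-c\|x\|^2}$ for some $c,C>0$.
\end{assumption}

\begin{assumption}\label{a2}
As $r\to\infty$, we have $r\le n\le r^A$ for a constant $A$, and $d+1\le r_0\le r^{1/4}$.
\end{assumption}

Assumption \ref{a1} covers nondegenerate normal distributions and their finite mixtures. It therefore covers four of the six simulation designs of Wang, Zhu and Ma (2018). It excludes an intercept. The density of $z$ is
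\[
g(z)=\frac{f(z)+f(-z)}{1+\exp(-z^T\beta_*)},
\]
which is also continuous, positive at the origin, and bounded by a Gaussian envelope.

We write $P^*,E^*$ for conditioning on $\mathcal F_n$, and $P^0,E^0$ for conditioning on $\mathcal F_n$, the first step sample and $b_0$. In this section $b_0$ may be any vector. ``Uniformly'' means uniformly over the stated values of $b_0$, over first step samples, and over data sets in a set $\G$ with $P(\mathcal F_n\in\G)\to1$.

Let $M=P_n[\ell''(z^T\bh)zz^T]$ and
\[
v_n(b_0)=P_n\big[w(z)\,s(z^T\bh)^2\,\|M^{-1}z\|^2\big].
\]
The trace of the covariance matrix in Theorem 6 of Wang, Zhu and Ma (2018) is $\AMSE=v_n(\bh)/r$, which is of exact order $1/r$. As a baseline, we record that bounded pilots behave as their theory suggests.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, for each fixed $T$,
\[
rE^0\|\bb-\bh\|^2=v_n(b_0)+o(1)\quad\text{uniformly over }\|b_0\|\le T .
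\]
Consequently, if $b_0$ is the projection of $\bp$ on the ball $\|b\|\le T$ with $T>\|\beta_*\|$, then $\MSE=O_P(1/r)$. If also $r_0\to\infty$, then $\MSE/\AMSE\to1$ in probability.
\end{theorem}

Large pilots behave differently. For a unit vector $\theta$, define
\[
G_\theta(a,\kappa)=\int_{\theta^\perp}\int_{-\infty}^{1}\ell(u^Ta-\kappa v)\,g(u)\,dv\,du,\qquad a\in\theta^\perp,\ \kappa>0 .
\]
We will show that $G_\theta$ has a unique minimizer, whose second component $\kappa(\theta)$ is positive and continuous in $\theta$.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold and let $t_r/\log r\to\infty$. Uniformly over $b_0=t\theta$ with $\|\theta\|=1$ and $t_r\le t\le r^{1/3}$, the estimate $\bb$ exists with $P^0$-probability tending to one, and
\[
\frac{\log(r/t)}{t}\,\bb+\kappa(\theta)\,\theta\longrightarrow0\quad\text{in $P^0$-probability.}
\]
If $L_1$ is omitted from the final fit and $n\ge r^3$, the upper limit $r^{1/3}$ may be replaced by any sequence that is $o(r)$.
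\end{theorem}

The intuition is as follows. With a large pilot, Step 2 draws mostly observations that the pilot misclassifies. The weights are meant to restore the correctly classified ones. But no observation with $z^Tb_0$ much above $\log(r/t)$ is drawn at all. The weighted sample thus represents the pilot's mistakes and a thin slab of its successes, and this population is fitted best by the opposite classifier.

\begin{remark}
If $\theta=\beta_*/\|\beta_*\|$, then $g$ is even on $\theta^\perp$, so the minimizer has $a=0$. Differentiating in $\kappa$ shows that $\kappa(\theta)$ is the positive root of
\[
\int_{-\infty}^{\kappa}\frac{v}{1+e^{-v}}\,dv=0,
\]
which is about $1.505$ for all $f$, $d$ and $\beta_*\ne0$. A pilot that is exactly the Bayes classifier, but is overconfident, is turned into the reverse of the Bayes classifier.
\end{remark}

\section{Mean Squared Error of the Two-Step Algorithm}

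From now on $b_0=\bp$. Let $\theta_*=\beta_*/\|\beta_*\|$, or any unit vector if $\beta_*=0$. Define
\[
q=\max_{\|\theta\|=1}P(z^T\theta>0)=P(z^T\theta_*>0)\in[1/2,1),\qquad I=\log(1/q).
\]
Thus $1-q$ is the Bayes error. We first bound from below the chance that Step 1 causes a reversal.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold, with $\limsup r_0I/\log r<1$. For all $\eta>0$ and $\delta\in(0,q)$ there is $c>0$ such that, with probability tending to one,
\[
P^*\bigg(\|\bb\|\ge\frac1\eta,\ \ \Big\|\frac{\bb}{\|\bb\|}+\theta_*\Big\|\le\eta\bigg)\ge\frac{c\,(q-\delta)^{r_0}}{\log^2r}.
\]
\end{theorem}

This bounds a probability, so it also applies to bounded losses such as $\min(\|\bb-\bh\|^2,1)$. In particular, projecting only the final estimate on a ball does not solve the problem.

\subsection{Fixed pilot size}

\begin{theorem}\label{t4}
Let Assumptions \ref{a1} and \ref{a2} hold with $r_0$ fixed.
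\begin{enumerate}
\item[(i)] There is $c>0$ such that $\MSE\ge c/\log r$ with probability tending to one.
\item[(ii)] There is $k_0$, depending only on $d$ and $A$, such that $\MSE=O_P(1/\log r)$ if $r_0\ge k_0$.
\item[(iii)] If $L_1$ is omitted from the final fit and $n\ge r^3$, there is $c>0$ such that $\MSE\ge c$ with probability tending to one.
\end{enumerate}
\end{theorem}

A pilot with norm of order $t$ has probability of order $t^{-2}$. In the range of Theorem \ref{t2} it causes a squared error of order $t^2/\log^2r$. There are of order $\log r$ such scales, which gives (i). Parts (ii) and (iii) show that reusing the pilot observations can decide whether the MSE tends to zero, although it has no effect on the limiting distribution.

\subsection{Growing pilot size}

\begin{theorem}\label{t5}
Let Assumptions \ref{a1} and \ref{a2} hold, with $r_0\to\infty$ and $r_0/\log r\to\nu\in[0,\infty]$. Then, in probability,
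\[
\frac{\log\MSE}{\log r}\to-\min(1,\nu I),\qquad\qquad
\frac{\MSE}{\AMSE}\to\begin{cases}1,&\nu I>1,\\ \infty,&\nu I<1.\end{cases}
\]
\end{theorem}

Every pilot size in Theorem \ref{t5} meets the conditions $r_0\to\infty$ and $r_0=o(r^{1/2})$ of the normality theorem of Wang, Zhu and Ma (2018). Under those conditions alone, the MSE can therefore have any exponent between $0$ and $-1$.

\begin{remark}
These results do not contradict that theorem. It concerns convergence in distribution, and its proof uses a compact parameter space. The Newton iteration used to implement the algorithm does not enforce compactness, and Theorems \ref{t1} and \ref{t4} measure what enforcing it in Step 1 is worth. The lower bounds in Theorems \ref{t3} and \ref{t4} use only samples on which both estimates exist, so they do not depend on the zero convention.
\end{remark}

\section{Numerical examples}

We evaluate the threshold $I^{-1}\log r$ for two designs of Wang, Zhu and Ma (2018). No simulation is involved. In their mzNormal design, $x^T\beta_*\sim N(0,7)$. Numerical integration gives $q\approx0.82$, so the threshold is about $5\log r$, or about 35 at $r=1000$. In their nzNormal design, about 95\% of responses equal one. The Bayes error is then at most about $0.05$, so the threshold is above roughly $19\log r$, or 130 at $r=1000$.

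These figures ignore factors that are subexponential in $r_0$. They show how the threshold grows as classification becomes easier, and they are not finite sample recommendations.

\section{Discussion}

Under our assumptions, the AMSE of the unconstrained two-step algorithm is its actual MSE when the pilot size is above $I^{-1}\log r$ by a constant factor. It is not when the pilot size is below that level by a constant factor. The cause is a reversal triggered by almost separable pilots, and bounding the pilot estimate prevents it. Defensive mixtures (Hesterberg, 1995) are a related safeguard, which bounds the weights directly. Two groups of questions remain.
\begin{enumerate}
\item We have not determined the ratio $\MSE/\AMSE$ at $\nu I=1$, or an upper bound for fixed $r_0<k_0$.
\item We have not treated an intercept, the mMSE probabilities, or the unweighted estimators of Wang (2019) and Wang and Kim (2022).
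\end{enumerate}

\section*{References}
\begin{description}\itemsep0pt
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\item Cand\`es, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48, 27--42.
\item Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
\item Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 1099--1135.
\item Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. \emph{Ann. Statist.} 42, 1693--1724.
\item Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics} 37, 185--194.
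\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.
\item Silvapulle, M. J. (1981). On the existence of maximum likelihood estimators for the binomial response models. \emph{J. R. Stat. Soc. B} 43, 310--313.
\item Wang, H. (2019). More efficient estimation for logistic regression with optimal subsamples. \emph{J. Mach. Learn. Res.} 20. arXiv:1802.02698.
\item Wang, H. and Kim, J. K. (2022). Maximum sampled conditional likelihood for informative subsampling. \emph{J. Mach. Learn. Res.} 23. arXiv:2011.05988.
\item Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. \emph{J. Amer. Statist. Assoc.} 113, 829--844. arXiv:1702.01166.
\item Wang, L. and Xi, N. M. (2026). Optimal subsampling beyond first order: pooling with a self-sizing pilot. arXiv:2612.11341.
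\end{description}

\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}

Throughout, $r$ is large and $m_-=\max(-m,0)$. The positive constants $c,C$ may depend on $d,f,\beta_*,A$ and on quantities declared fixed. We write $b_0=t\theta$ with $\|\theta\|=1$, and $m_0=z^Tb_0$. A second step draw has law $Q_n$, where $dQ_n=w^{-1}dP_n$. Fix $\rho\in(0,1]$ such that $g\ge c$ on $\|z\|\le3\rho$, and let $\K=\{\rho\le\|z\|\le3\rho\}$.

A weighted logistic loss has a unique minimizer exactly when its vectors positively span $\R^d$, that is, when the origin is interior to their convex hull (Silvapulle, 1981).

We use the Vapnik--Chervonenkis relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Section 5.1) in the following form. Take $N$ i.i.d.\ draws from any law $P$, a class of finite VC dimension, and a fixed $B>0$. With probability at least $1-N^{-B}$, all sets $D$ in the class and all $\eta\in(0,1]$ satisfy
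\begin{equation}\label{vc}
|P_N(D)-P(D)|\le\eta P(D)+\frac{C\log N}{\eta N},
\end{equation}
where $C$ depends only on $B$ and the VC dimension. Our class consists of the Boolean combinations of at most ten polynomial inequalities of degree at most two. For a fixed function $0\le\psi\le H$, we may intersect these sets with the level sets of $\psi$ and integrate over the level. This gives \eqref{vc} for $\psi\1_D$, with the last term multiplied by $H$.

Let $\G$ be the set of data sets for which $P_n$ satisfies \eqref{vc} with $B=1$,
\[
n^{-11/20}\le\|z_i\|\le\log n\ \text{ for all }i,\qquad
P_n\|z\|^{-3/2}+P_ne^{c\|z\|^2}\le C,\qquad \|\bh-\beta_*\|\le n^{-1/3},
\]
and every $d$ of the $z_i$ have determinant at least $n^{-d(d+1)}$ in absolute value. For suitable constants, $P(\mathcal F_n\in\G)\to1$. The displayed conditions follow from $d\ge2$, the envelope, the law of large numbers and the $\sqrt n$-consistency of $\bh$. A determinant is a product of $d$ successive distances to proper subspaces. Each is below $n^{-(d+1)}$ with probability $O(n^{-(d+1)})$, so a union bound gives the last condition. All statements about $P^0$ and $E^0$ are made on $\G$.

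\subsection{Proof of Theorem \ref{t1}}

The first lemma is used in all the proofs.

\begin{lemma}\label{l1}
Let $\varphi(z)=\|z\|^{-1/2}+\|z\|\ge1$. The following hold on $\G$.
\begin{enumerate}
\item[(a)] For all unit $\theta$, $v\in\R$ and $x>0$, both
\[
P_n\big[\varphi\,\1\{|z^T\theta-v|\le x\max(1,\|z\|)\}\big]\quad\text{and}\quad P_n\big[\varphi\,e^{-|z^T\theta-v|/x}\big]
\]
are at most $C(x+n^{-7/10})$.
\item[(b)] $c\le\Phi\le C$ for all $b_0$.
\item[(c)] $\|\bp\|\le n^{C_d}$ and $\|\bb\|\le n^{C_d}(1+\|b_0\|)$, where $C_d$ depends only on $d$.
\item[(d)] Let $\Gamma=-\nabla L(\bh)/r$ and fix $B$. For any $b_0$, outside an event of $P^0$-probability $r^{-B}$, the inequality $\|\Gamma\|\le c$ implies that $\bb$ exists and $\|\bb-\bh\|\le C\|\Gamma\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the first quantity we may take $x\le1/2$. On a line parallel to $\theta$, two points $z,z'$ of the indicated set satisfy $\|z-z'\|\le4x\max(1,\|z\|)$. Integrating first along these lines bounds the population version by
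\[
Cx\int_{\theta^\perp}(1+\|u\|^{-1/2})e^{-c\|u\|^2}\,du\le Cx .
\]
On the data, $\varphi\le2n^{11/40}$. Integrating \eqref{vc} over the level sets of $\varphi$ up to this height gives the first bound. The second follows by writing the exponential as a mixture of indicators of slabs.

(b) The upper bound is $P_n\|z\|\le C$. For the lower bound, $\K\cap\{m_0\le0\}$ has $P_n$-mass at least $c$ by \eqref{vc}, and $s(m_0)\ge1/2$ there.

(c) Suppose an estimate exists. Each facet of the convex hull of its sample contains $d$ data points. By the determinant and norm bounds, the hyperplane of the facet has distance at least $n^{-d(d+1)-1}$ from the origin. Hence for each $b$, some sampled $z$ has $z^Tb\le-n^{-d(d+1)-1}\|b\|$. All weights are at least $c/\log n$, and $\ell(m)\ge m_-$. So the norm of the estimate is at most $n^{d(d+1)+2}$ times the minimal loss. Finally $L_1(0)\le r_0$, while $\ell(m)/s(m)\le2(1+|m|)$ gives $L(b_0)\le n^2(1+\|b_0\|)$.

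(d) For every unit vector $e$, the set $\K\cap\{m_0\le0,\ |z^Te|\ge c\}$ has mass at least $c$ under $P$, and hence under $P_n$ and $Q_n$. By \eqref{vc} applied to $Q_n$, outside an event of probability $r^{-B}$, every such set receives at least $cr$ draws. On $\K$ we have $w\ge c$, and $\ell''(z^Tb)\ge c$ whenever $\|b-\bh\|\le1$. Thus $L/r$ is strongly convex on this ball with a constant modulus, and the claim follows.
\end{proof}

We call an event \emph{negligible} if its $P^0$-probability is $O(r^{-B})$, where $B$ can be made as large as needed by adjusting constants. By Lemma \ref{l1}(c) and $n\le r^A$, such an event contributes $O(r^{-2})$ to the first four moments of $\|\bb-\bh\|$, whether $b_0$ is bounded or equals $\bp$.

To prove the theorem, split $\Gamma=\Gamma_1+\Gamma_2$ according to the two steps. Then $\|\Gamma_1\|\le r_0(\log n)/r=o(r^{-1/2})$. The term $\Gamma_2$ is an average of $r$ i.i.d.\ vectors $w(z)s(z^T\bh)z$. They have norm at most $Ce^{t\|z\|}$, and they have mean zero by the score equation for $\bh$. Since $dQ_n\le C\|z\|dP_n$ and $P_ne^{c\|z\|^2}\le C$, the Marcinkiewicz--Zygmund inequality gives, for each integer $j\ge1$ and all $b_0$,
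\begin{equation}\label{mom}
E^0\|\Gamma\|^{2j}\le C_j\,e^{C_jt^2}r^{-j}.
\end{equation}

Let $t\le T$. The event $\|\Gamma\|>c$ is negligible by \eqref{mom}, so Lemma \ref{l1}(d) gives $E^0\|\bb-\bh\|^4\le Cr^{-2}$. The matrix $\nabla^2L_2(\bh)/r$ has mean $M$, whose eigenvalues are at least $c$, and its entries have variance $O(1/r)$. The third derivatives of $L_2/r$ are bounded, uniformly in $b$, by a variable with bounded mean. The second and third derivatives of $L_1/r$ are $o(1)$.

A Taylor expansion therefore gives $\sqrt r\,(\bb-\bh-M^{-1}\Gamma_2)\to0$ in probability. The fourth moment bounds upgrade this to $L^2$. Since $rE^0\|M^{-1}\Gamma_2\|^2=v_n(b_0)$, the first claim follows.

On $\|b_0\|\le T$, the function $v_n$ lies between positive constants and has a bounded gradient. If $r_0\to\infty$, then $\bp\to\beta_*$ in probability, because the pilot has no repeated draws with probability at least $1-r_0^2/n$ and is then an i.i.d.\ sample. Bounded convergence gives the remaining claims. \qed

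\subsection{Proof of Theorem \ref{t2}}

The function $G_\theta$ is finite and strictly convex on $\kappa>0$. Its defining integral is infinite for $\kappa\le0$, and is lower semicontinuous by Fatou's lemma. Restricting the integral to $\|(u,v)\|\le\rho$ gives $G_\theta\ge c\|(a,\kappa)\|$. So there is a unique minimizer, and $\kappa(\theta)>0$. When $\theta$ varies continuously, the functions $G_\theta$, identified by rotations, vary continuously at each point by dominated convergence. By convexity, so do their minimizers.

To prove uniform convergence, it suffices to treat an arbitrary sequence of data sets in $\G$, first step samples and vectors $b_0$ whose directions converge. After rotations tending to the identity, we may take $\theta$ fixed. This replaces $g$ by densities $g_r$ that converge to $g$ locally uniformly and have the same envelope. Put
\[
\lambda=\log(r/t),\qquad h=\lambda/t .
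\]
In both settings of the theorem, $\lambda\to\infty$, $h\to0$, $rh=\lambda e^\lambda$ and $n^{-7/10}=o(1/t)$.

Fix $a\in\theta^\perp$ and $\kappa>0$, and let $b=a-(\kappa/h)\theta$. Write $z=u+hv\theta$ with $u\in\theta^\perp$, so that $z^Tb=u^Ta-\kappa v$ and $m_0=\lambda v$. We claim that
\begin{equation}\label{point}
\frac{L(b)}{rh}\to G_\theta(a,\kappa)\quad\text{in $P^0$-probability.}
\end{equation}

Fix $\epsilon\in(0,1)$, and let
\[
D^+=\{v\le1+\epsilon\},\qquad D^-=\{\epsilon\le\|u\|\le1/\epsilon,\ v\le1-\epsilon\}.
\]
By Lemma \ref{l1}(a), the expected number of second step draws outside $D^+$ is at most
\[
CrP_n\big[\|z\|e^{-m_0}\1\{m_0>(1+\epsilon)\lambda\}\big]\le C\,\frac rt\,e^{-(1+\epsilon)\lambda}=Ce^{-\epsilon\lambda}\to0 .
\]
Let $W^\pm=(rh)^{-1}\sum_2w(z)\ell(z^Tb)\1_{D^\pm}$. Its mean is $h^{-1}P_n[\ell(z^Tb)\1_{D^\pm}]$. On $D^+\cap\{\|z\|\le\log n\}$ the loss is at most $C\log n$. Integrating \eqref{vc} over its level sets, with $\eta\to0$ slowly, lets us replace $P_n$ by $P$ on this set. The errors are a factor $1+o(1)$ and a term $o(h)$. Dominated convergence then gives
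\[
E^0W^\pm\to G^\pm:=\iint_{D^\pm}\ell(u^Ta-\kappa v)\,g(u)\,dv\,du .
\]

On $D^-$ the loss is bounded and $w\le C_\epsilon e^{(1-\epsilon)\lambda}=o(rh)$. Hence the variance of $W^-$ tends to zero. The difference $W^+-W^-$ is nonnegative, and its mean tends to $G^+-G^-$. Both $G^+$ and $G^-$ tend to $G_\theta(a,\kappa)$ as $\epsilon\to0$. Markov's inequality therefore proves \eqref{point} for $L_2$. When $L_1$ is included we have $t\le r^{1/3}$, so
\[
\frac{L_1(b)}{rh}\le\frac{Cr_0\log n}{rh^2}\to0 .
\]
This proves \eqref{point}.

Pointwise convergence in probability of convex functions on an open convex set is uniform on compact subsets (Pollard, 1991). Apply this on a small ball around the minimizer of $G_\theta$. It follows that $\bb$ exists with probability tending to one, and that its coordinates $(a,\kappa)$ converge to that minimizer. Since $hb=ha-\kappa\theta$ and $h\to0$, the theorem follows. \qed

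\subsection{Proof of Theorem \ref{t3}}

We need tail bounds for the pilot that have the correct exponential dependence on its size. Write $k=r_0$.

\begin{lemma}\label{l2}
Fix $\delta\in(0,q)$ and $\eta>0$. There are constants $T_0,T_1,c,C$, not depending on $k$, with the following properties.
\begin{enumerate}
\item[(a)] Unconditionally, $P(\|\bp\|>t)\le C(q+\delta)^kt^{-2}$ for all $t\ge T_0$.
\item[(b)] The MLE $b$ of $k\ge d+1$ i.i.d.\ copies of $z$ satisfies, for all $t\ge T_1k$,
\[
P\Big(t\le\|b\|\le3t,\ \ \big\|b/\|b\|-\theta_*\big\|\le\eta\Big)\ge c(q-\delta)^kt^{-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on the sampled indices. The pilot then consists of $k'\le k$ i.i.d.\ vectors, with multiplicities $w_i\ge1$ that sum to $k$. Suppose $\|\bp\|>t$, and let $m_i=z_i^T\bp$. Comparing with the loss at $0$ gives
\begin{equation}\label{neg}
\textstyle\sum_i(m_i)_-\le k .
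\end{equation}

The numbers $a_i=w_is(m_i)$ satisfy $\sum a_iz_i=0$. Some $m_{i_0}$ is nonpositive, so $a_{i_0}\ge1/2$. The vectors are almost surely in general position. Hence each extreme ray of the cone $\{a\ge0:\sum a_iz_i=0\}$ is supported on exactly $d+1$ indices. By Carath\'eodory's theorem, $a$ is a sum of at most $k$ vectors on such rays. One of them, say $\mu$ with support $J$, has $\mu_{i_0}\ge1/(2k)$.

Let $Z_J$ be the $(d+1)\times d$ matrix with rows $z_j^T$, $j\in J$. Let $\chi_J$ be the ratio of the largest to the smallest absolute entry of its left null vector. For $j\in J$,
\[
ke^{-m_j}\ge a_j\ge\mu_j\ge\frac1{2k\chi_J}.
\]
With \eqref{neg} and $k\ge3$, this gives $|m_j|\le k+\log\chi_J$. So for some $J$, the following two independent events both occur:
\[
\sigma_{\min}(Z_J)\le\frac{\sqrt{d+1}\,(k+\log\chi_J)}t,\qquad\qquad
\min_{\|\omega\|=1}\sum_{i\notin J}(z_i^T\omega)_-\le\frac k{T_0}.
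\]

The density of $Z_J$ is at most a constant times that of a matrix with i.i.d.\ centered normal entries. For such a matrix, the null direction is uniform and independent of the singular values, and $E\log^2\chi_J<\infty$. Each diagonal entry of $(Z_J^TZ_J)^{-1}$ is a multiple of the reciprocal of a chi-square variable with two degrees of freedom, so $P(\sigma_{\min}\le x)\le Cx^2$. The first event thus has probability at most $Ck^2/t^2$.

As $\Lambda\to\infty$, the expectation $E\exp\{-\max(-\Lambda z^T\omega-\|z\|,0)\}$ decreases to $P(z^T\omega>0)$. By Dini's theorem, some $\Lambda$ makes it at most $q+\delta/3$ for all unit $\omega$. If $\|\omega'-\omega\|\le1/\Lambda$, then $\max(-\Lambda z^T\omega'-\|z\|,0)\le\Lambda(z^T\omega)_-$. Markov's inequality on a $1/\Lambda$-net therefore bounds the probability of the second event by
\[
Ce^{\Lambda k/T_0}(q+\delta/3)^{k'-d-1}\le C\,2^{k-k'}(q+2\delta/3)^k,
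\]
if $T_0$ is large. Summing over at most $k^{d+1}$ sets $J$ gives $C2^{k-k'}(q+\delta)^kt^{-2}$. Finally, $P(k-k'\ge j)\le(k^2/n)^j$, so $E2^{k-k'}$ is bounded.

(b) Choose $d+1$ vectors of norm less than $3\rho$ that positively span $\R^d$ and have nonzero sum. Their MLE is nonzero. After a rotation it equals $\tau\theta_*$ with $\tau>0$. By strict convexity and continuity, there are $\epsilon>0$ and a neighborhood $\mathcal V$ of this configuration with the following property. For every configuration in $\mathcal V$, all norms are below $3\rho$, and the loss on the sphere $\|b'-\tau\theta_*\|=\tau/3$ exceeds the loss at its center by at least $\epsilon$.

Choose $\xi>0$ and a spherical cap around $\theta_*$, of radius at most $\eta/2$, on which $P(z^T\theta\ge\xi)\ge q-\delta$. Put $T=3t/(2\tau)$. For $\theta$ in the cap, let $H_\theta$ be the linear map that divides the $\theta_*$-component by $T$ and then rotates $\theta_*$ to $\theta$. Define
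\[
E_\theta=\{(z_1,\dots,z_{d+1})\in H_\theta\mathcal V\}\cap\{z_j^T\theta\ge\xi\text{ for all }j>d+1\}.
\]
The map $H_\theta$ is a contraction with determinant $1/T$, so $P(E_\theta)\ge cT^{-(d+1)}(q-\delta)^k$.

On $E_\theta$, use the variable $b'=H_\theta^Tb$. The loss of the first $d+1$ vectors becomes the loss of a configuration in $\mathcal V$. The remaining loss is nonnegative. At $b'=\tau\theta_*$ it is at most $ke^{-T\tau\xi}$, which is below $\epsilon$ if $T_1$ is large. Hence the MLE exists and $\|H_\theta^Tb-\tau\theta_*\|\le\tau/3$.

The component of $b$ along $\theta$ therefore lies in $[t,2t]$, and its orthogonal part has norm at most $\tau/3$. In particular $t\le\|b\|\le3t$ and $\|b/\|b\|-\theta\|\le1/T\le\eta/2$. The events $E_\theta$ are thus disjoint when $\theta$ ranges over a $3/T$-separated subset of the cap. Such a subset can have $cT^{d-1}$ points, which proves (b).
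\end{proof}

We next transfer part (b) to the conditional law. Let $0\le\psi\le H$ be a function of the pilot estimate, with mean $\bar\psi$ under i.i.d.\ sampling. Keeping only draws without repeats gives $E^*\psi(\bp)\ge(1-k^2/n)U_n$, where $U_n$ is the U-statistic of order $k$ with this kernel. Hoeffding's (1948) variance bound gives $\mathrm{Var}\,U_n\le(k/n)H\bar\psi$. Hence
\begin{equation}\label{transfer}
\frac{kH}{n\bar\psi}\to0\quad\Longrightarrow\quad P\big\{E^*\psi(\bp)\ge\bar\psi/3\big\}\to1 .
\end{equation}

Theorem \ref{t2} holds for every sequence with $t_r/\log r\to\infty$. So for each $\epsilon>0$ there is $K$ such that, for large $r$,
\begin{equation}\label{rev}
P^0\Big(\Big\|\frac{\log(r/t)}t\,\bb+\kappa(\theta)\theta\Big\|\le\epsilon\Big)\ge\frac12\quad\text{whenever }K\log r\le t\le r^{1/3}.
\end{equation}
Also $\min_\theta\kappa(\theta)>0$.

To prove the theorem, decrease $\delta$ if necessary so that $(q-\delta)^k\ge r^{-1+c}$. Apply Lemma \ref{l2}(b) with $\eta/2$ and $t=K\log r$, enlarging $K$ so that $t\ge T_1k$. By \eqref{transfer}, the event in that lemma has $P^*$-probability at least $c(q-\delta)^k/\log^2r$, with probability tending to one. Given such a pilot, \eqref{rev} yields the event of the theorem with probability at least $1/2$, provided $\epsilon$ is small and $K$ is large. \qed

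\subsection{Proof of Theorems \ref{t4} and \ref{t5}}

The upper bounds require control of $\bb$ for all large pilots, where the weights have very heavy tails. Put $\varepsilon_r=r^{-1/10}$. Call a pilot \emph{flat} if $t\ge r^{1/2}$ and all its observations have $z^T\theta<\varepsilon_r$.

By \eqref{neg}, all observations of a flat pilot lie in the slab $|z^T\theta|\le\varepsilon_r$. An $\varepsilon_r$-net of the sphere and Lemma \ref{l1}(a) give $P^*(\text{flat})\le C\varepsilon_r^{-(d-1)}(C\varepsilon_r)^{r_0}$. By Lemma \ref{l1}(c), there is $k_0=k_0(d,A)$ such that, on $\G$,
\begin{equation}\label{flat}
E^*\big[\|\bb-\bh\|^2;\ \text{flat}\big]\le r^{-2}\qquad\text{if }r_0\ge k_0 .
\end{equation}

\begin{lemma}\label{l3}
Let $b_0=\bp=t\theta$ with $t\ge1$, and suppose that the pilot is not flat.
\begin{enumerate}
\item[(a)] $\|\bb\|\le Ct+R$, where $E^0R^2\le Cr^{-1/15}t^2$.
\item[(b)] If $r_0$ is fixed, then $E^0\|\bb\|^2\le C(1+t^2/\log^2r)$.
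\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: sampled mass in each direction.} Put $h=\min\{1,(\log r)/(4t)\}$ if $t\le r^{2/3}$, and $h=0$ otherwise. In the first case $h\ge1/t$. For a unit vector $\omega$, let $\alpha=\|\omega+\theta\|$, $\gamma=\alpha+h$, and
\[
D_\omega=\{z\in\K:\ -\gamma\le z^T\theta\le h,\ \ z^T\omega\le-\rho\gamma/16\}.
\]
We claim that $P(D_\omega)\ge c\gamma$. Write $z=u+v\theta$ with $u\in\theta^\perp$, and let $\omega_\perp$ be the projection of $\omega$ on $\theta^\perp$. The vectors $u$ with $\rho\le\|u\|\le2\rho$ and $u^T\omega\le-\rho\|\omega_\perp\|/2$ have $(d-1)$-dimensional volume at least $c$. Note that $\omega^T\theta=\alpha^2/2-1$. For each such $u$, the following values of $v$ put $z$ in $D_\omega$:
\begin{itemize}
\item $v\in[\rho h/2,\rho h]$ if $\alpha\le h$, since then $\omega^T\theta\le-1/2$;
\item $v\in[-\rho\alpha/8,0]$ if $\alpha>h$ and $\omega^T\theta\le1/2$, since then $\|\omega_\perp\|\ge\alpha/2$;
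\item $v\in[-\rho,-\rho/2]$ if $\omega^T\theta>1/2$.
\end{itemize}
Each interval has length at least $c\gamma$, which proves the claim.

On $\K\cap\{z^T\theta\le h\}$ we have $w\le Cr^{1/4}$. Apply \eqref{vc} to the data and then to the second step draws, and use Lemma \ref{l1}(a). Outside a negligible event, for all $\omega$,
\begin{gather}
\textstyle\sum_2w(z)\1_{D_\omega}(z)\ge cr\gamma\qquad\text{if }\gamma\ge r^{-2/3},\label{mass}\\
N(\alpha):=\textstyle\sum_2\1\{|z^T\theta|\le2\alpha\|z\|\}\le C(r\alpha+r^{3/10}).\label{count}
\end{gather}
Some second step draw has $m_0>C_0\log r$ with probability at most $Cr^{1-C_0}$, which is also negligible. We work outside these events and absorb them into $R$.

If $t\ge r^{1/2}$, then non-flatness and $\|z\|\le\log n$ give a pilot observation $z^\circ$ such that
\begin{equation}\label{anchor}
\theta^Tz^\circ\ge\varepsilon_r,\qquad\text{and}\qquad\omega^Tz^\circ\le-\varepsilon_r/2\ \text{ whenever }\alpha\le r^{-1/5}.
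\end{equation}

\emph{Step 2: proof of (a).} Write $\bb=S\omega$ with $\|\omega\|=1$, and suppose $S\ge Kt$ for a large constant $K$. Put $m=z^T\bb$ and $\Delta=m-m_0$. The score equations for $\bb$ and $\bp$ give
\begin{equation}\label{score}
\textstyle\sum_1\{s(m)-s(m_0)\}\Delta+\sum_2w(z)s(m)\Delta=0 .
\end{equation}
Every term of the first sum is nonpositive, because $s$ is decreasing.

A term of the second sum equals $(\Phi/\|z\|)\,\Delta s(m)/s(m_0)$, and is positive only if $\Delta>0$. In that case,
\[
\frac{\Delta s(m)}{s(m_0)}\le
\begin{cases}
2\Delta e^{-\Delta}\le1,& m_0\ge0,\\
4me^{-m}\le3e^{-|m_0|/2},& m_0<0,\ m>|m_0|,\\
2|m_0|,& m_0<0,\ |m|\le|m_0|.
\end{cases}
\]
The first line shows that even a very large weight cannot produce a large positive term. In the third line, $S\ge2t$ gives $|z^T\omega|\le|z^T\theta|/2$. Hence $|z^T\theta|\le2\alpha\|z\|$ and $|m_0|/\|z\|\le2t\alpha$. The positive terms of \eqref{score} therefore sum to at most
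\[
CY+Ct\alpha N(\alpha),\qquad\text{where }Y=\textstyle\sum_2e^{-(m_0)_-/2}/\|z\| .
\]

We now collect negative terms. On $D_\omega$ we have $s(m)\ge1/2$ and $\Delta\le-\rho S\gamma/16+t\gamma\le-cS\gamma$. If $\gamma\ge r^{-2/3}$, then by \eqref{mass} these terms sum to at most $-cSr\gamma^2$. By \eqref{count}, $t\alpha N(\alpha)\le Ctr\gamma^2$, which is absorbed when $K$ is large.

If $t\ge r^{1/2}$ and $\alpha\le r^{-1/5}$, then by \eqref{anchor} the term of $z^\circ$ is at most $-cS\varepsilon_r$. This covers the case $\gamma<r^{-2/3}$, which forces $t>r^{2/3}$. In that case $t\alpha N(\alpha)\le Ctr^{-1/3}$, which is again absorbed.

If $t<r^{1/2}$ or $\alpha>r^{-1/5}$, then $r\gamma^2\ge1\ge\varepsilon_r$. Moreover, $r/t^2$ is at most $r\gamma^2$ when $t\le r^{2/3}$, and at most $\varepsilon_r$ otherwise. So in every case,
\[
S\ge Kt\quad\Longrightarrow\quad S\,(r/t^2+\varepsilon_r)\le CY .
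\]

By Lemma \ref{l1}(a), H\"older's inequality and $P_n\|z\|^{-3/2}\le C$,
\begin{align*}
E^0Y&\le CrP_ne^{-|m_0|/2}\le C(r/t+r^{3/10}),\\
\mathrm{Var}^0\,Y&\le CrP_n\big[e^{-|m_0|}/\|z\|\big]\le Cr\,(1/t+r^{-7/10})^{1/3}.
\end{align*}
Since $r/t^2+\varepsilon_r\ge(r\varepsilon_r)^{1/2}/t$, we get $E^0Y/(r/t^2+\varepsilon_r)\le Ct$. Take $R=C|Y-E^0Y|/(r/t^2+\varepsilon_r)$. For $t\le r^{1/2}$, we have $E^0R^2\le Ct^{11/3}/r\le Cr^{-1/6}t^2$. For $t>r^{1/2}$, we have $E^0R^2\le Cr^{5/6}t^2/(r\varepsilon_r)=Cr^{-1/15}t^2$. This proves (a).

\emph{Step 3: proof of (b) for $t\le r^{2/3}$.} We compare $\bb$ with $b'=-\theta/h$. If $S\ge1/h$, each pilot observation satisfies $\ell(z^Tb')-\ell(z^T\bb)\le1+\alpha\|z\|/h$. Since $rh\ge r^{1/3}$,
\[
L_1(b')-L_1(\bb)\le r_0\Big(1+\frac{\alpha\log n}h\Big)\le\frac{r\gamma^2}h .
\]
By \eqref{mass}, $L_2(\bb)\ge cSr\gamma^2$. The inequality $L(\bb)\le L(b')$ now gives $S\le C(1+X)/h$, where $X=L_2(b')/(rh)$. Let $H=th$. Combining this with (a),
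\begin{equation}\label{cap}
S\le\frac Ch\{1+\min(X,H)\}+R .
\end{equation}

Outside the negligible event, $X=\sum_2\xi$, where
\[
\xi=\frac{w(z)\bar\ell(z)}{rh},\qquad \bar\ell(z)=\ell(-z^T\theta/h)\,\1\{m_0\le C_0\log r\}.
\]
We always have $\bar\ell\le C(1+\|z\|)$. If $h<1$, we also have $\bar\ell\le Ce^{-|z^T\theta|/h}$. Thus $rQ_n\xi=P_n\bar\ell/h\le C$. Since $\min(\sum_2\xi,H)\le\sum_2\min(\xi,H)$,
\[
E^0\min\big(\textstyle\sum_2\xi,H\big)^2\le C+rQ_n\min(\xi,H)^2 .
\]

On $\{m_0<0\}$, use $\min(\xi,H)^2\le H^{1/2}\xi^{3/2}$ and $w\le C/\|z\|$. This part of the last term is at most
\[
CH^{1/2}r(rh)^{-3/2}P_n\big[\varphi\,e^{-|z^T\theta|/h}\big]\le C(t/r)^{1/2}.
\]

On $\{m_0\ge0\}$, use $\xi\le\xi':=Cw(z)(1+\|z\|)/(rh)$ and
\[
\min(\xi',H)^2\le H\xi'\min(\xi'/H,\ H/\xi')^{1/2}.
\]
Up to constant factors, $\xi'/H$ equals $e^{m_0-m_1}(1+1/\|z\|)$, where $m_1=\log(rhH)$. By Lemma \ref{l1}(a), this part is at most
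\[
Ct\,P_n\big[\varphi\,e^{-|m_0-m_1|/2}\big]\le C .
\]
Hence \eqref{cap} gives $E^0S^2\le C/h^2+Cr^{-1/15}t^2$, as required.

\emph{Step 4: proof of (b) for $t>r^{2/3}$.} We have $L(\bb)\ge cS\varepsilon_r$, by \eqref{anchor} if $\alpha\le r^{-1/5}$ and by \eqref{mass} otherwise. Take $b'=-r^{1/2}\theta$. Then $L_1(b')\le Cr^{1/2}\log n$. The part of $L_2(b')$ from draws with $m_0\le C_0\log r$ has mean at most $CrP_n\exp(-r^{1/2}|z^T\theta|)\le Cr^{1/2}$.

By Markov's inequality, outside an event of probability $Cr^{-1/20}$ we have $L(b')\le r^{11/20}$, and so $S\le Cr^{13/20}$. On that event we use (a). Since $t^2>r^{4/3}$,
\[
E^0S^2\le Cr^{13/10}+Cr^{-1/20}t^2\le Cr^{-1/30}t^2 . \qedhere
\]
\end{proof}

\paragraph{Theorem \ref{t4}(i).}
Let $\psi(b)=\|b\|^2\1\{K\log r\le\|b\|\le r^{1/3}\}$. This range contains at least $c\log r$ disjoint intervals $[t,3t]$, so Lemma \ref{l2}(b) gives $\bar\psi\ge c\log r$. Since $\psi\le r^{2/3}$, \eqref{transfer} applies. For $K$ large, \eqref{rev} gives $E^0\|\bb-\bh\|^2\ge c\,\psi(\bp)/\log^2r$. Taking $E^*$ proves the claim.

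\paragraph{Theorem \ref{t4}(ii).}
Let $t_*=c_*\sqrt{\log r}$, with $c_*$ so small that \eqref{mom} gives $E^0\|\Gamma\|^2\le Cr^{-1/2}$ for $t\le t_*$. For $1\le t\le t_*$, use Lemma \ref{l1}(d) on the event $\|\Gamma\|\le c$. On its complement, which has probability $O(r^{-1/2})$, use Lemma \ref{l3}(a). This gives $E^0\|\bb-\bh\|^2\le Cr^{-1/20}$. Theorem \ref{t1} gives the same bound for $t<1$. For $t>t_*$, use Lemma \ref{l3}(b) and \eqref{flat}. Thus, on $\G$,
\[
\MSE\le Cr^{-1/20}+CP^*(\|\bp\|>t_*)+\frac{C}{\log^2r}\,E^*\min(\|\bp\|,n^{C_d})^2 .
\]
By Lemma \ref{l2}(a), the last two terms have expectations $O(1/\log r)$ and $O(\log n/\log^2r)$. Since $\log n\le A\log r$, Markov's inequality finishes the proof.

\paragraph{Theorem \ref{t4}(iii).}
By the last statement of Theorem \ref{t2}, there is a constant $K$ such that, for large $r$, we have $P^0(\|\bb\|\ge cr)\ge1/2$ whenever $r/(3K)\le t\le r/K$. By Lemma \ref{l2}(b), such pilots have probability at least $c/r^2$ under i.i.d.\ sampling. Since $n\ge r^3$, \eqref{transfer} gives the same order under $P^*$, with probability tending to one. Hence $\MSE\ge c$.

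\paragraph{Theorem \ref{t5}.}
Fix a small $\delta>0$, and take $T_0>\|\beta_*\|+1$ as in Lemma \ref{l2}(a). Theorem \ref{t1} and the consistency of $\bp$ give
\[
E^*\big[\|\bb-\bh\|^2;\ \|\bp\|\le T_0\big]=\{1+o_P(1)\}\AMSE .
\]
By Lemma \ref{l3}(a) and \eqref{flat}, on $\G$ the rest of the MSE is at most
\[
r^{-2}+CE^*\big[\|\bp\|^2;\ T_0<\|\bp\|\le n^{C_d}\big].
\]
By Lemma \ref{l2}(a), the last conditional expectation has mean at most $C(q+\delta)^{r_0}\log r$. Therefore
\begin{equation}\label{final}
\{1+o_P(1)\}\AMSE\le\MSE\le\{1+o_P(1)\}\AMSE+O_P\big\{(q+\delta)^{r_0}\log r\big\}.
\end{equation}

If $\nu I>1$, a small $\delta$ makes the last term $o_P(1/r)$, so $\MSE/\AMSE\to1$. If $\nu I=1$, letting $\delta\to0$ in \eqref{final} gives the exponent $-1$. If $\nu I<1$, Theorem \ref{t3} with small $\eta$ gives $\MSE\ge c(q-\delta)^{r_0}/\log^2r$ with probability tending to one. Together with \eqref{final} and $\delta\to0$, this gives the exponent $-\nu I$, and hence $\MSE/\AMSE\to\infty$. \qed

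\end{document}
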